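# Exact conditions for regulating contracting systems with unknown drift and state dependent input matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study square input-affine systems whose drift is unknown apart from being uniformly contracting in a given metric. The metric may be constant or, more generally, complete and nonpositively curved. The input matrix is known and has full rank, and the output is a submersion onto $\mathbb R^m$ with connected level sets. We ask when each set point has a single controller that brings the plant to rest there for all such drifts, continuously and uniformly over compact families of drifts. We prove that this happens if and only if the level sets of the output are totally geodesic and orthogonal to the input directions. Necessity covers controllers of any order, including time-varying and adaptive ones. Sufficiency follows from a Krasovskii-type feedback that measures the state and its velocity. For a constant metric and a known contraction rate, a nonlinear PI controller that measures only the state also suffices. Both are globally stabilizing, with no growth bound on the drift. For a constant metric, a system of this class can be made differentially passive by proper dynamic feedback, up to a relabelling of the output, exactly when its input distribution is constant. A wheeled vehicle with unknown drift belongs to the class and fails this test.

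## 1 Introduction

Krasovskii's method [1] measures how far a system is from rest by the length of its velocity. The resulting Lyapunov function can be written down without knowing where the equilibrium lies, and it decreases whenever the vector field is contracting [2]. This suits circuits, converters and buildings. There the energy metric and the action of the inputs are known, while the loads, which determine the drift and the operating point, are not.

Passivity turns this observation into a design. With a constant input matrix, a contracting drift gives an incrementally passive system, and a PI controller on the passive output works whatever the drift is [3, 4]. The same structure gives passive maps with both ports differentiated [5]. Outside this setting, integral action typically needs a gain that is small relative to the plant [6], or a function computed from the model [7]. Gains valid for a whole uncertainty class have been determined for fully actuated plants with Jacobian bounds [8, 9].

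Kosaraju, Chinde, Pasumarthy, Kelkar and Singh [10] used dynamic feedback to handle a state dependent input matrix $g$. They assume that

- (A1) the drift contracts in a constant metric $M$;
- (A2) the left annihilator of $g$ also annihilates $\partial g/\partial x$;
- (A3) $Mg$ is integrable.

The drift does not appear in their controller. Later work treats switched converters [11] and compares Krasovskii passivity with other passivity notions [12]. These designs rest on sufficient conditions. They do not say which systems admit a controller that works for every contracting drift, or whether another kind of controller could succeed where they fail. The paper [10] also leaves open how passivation by dynamic feedback is connected to variational passivity.

*Contribution:* We answer these questions for square systems with a full-rank input matrix, under Assumptions B1 and B2 below.

1. Controllers that settle the plant for all contracting drifts, in the continuous and uniform sense of Definition 2.4, exist for all set points exactly when the output level sets are totally geodesic and orthogonal to the inputs (Theorem 2.6). The same condition is equivalent to uniqueness of steady states.
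2. Under this condition, a controller of order $m$ that measures $x$ and $\dot x$ is globally stabilizing. For a constant metric the velocity measurement can be removed.
3. For a constant metric and orthogonal but curved level sets, we find the exact load up to which local regulation survives (Proposition 2.14).
4. For a constant metric, (A2) is necessary with one input but not with several. Within the class of item 1, it is exactly the condition for differential passivation (Proposition 4.1).

The necessity proof starts from the classical fact that a singular steady-state gain obstructs robust integral control [13, 14]. The new step is a continuation argument that forces an arbitrary controller to meet such a singularity. The PI construction uses Artstein's gluing of local feedbacks [15].

Section 2 contains the main theorem and its proof. Section 3 gives two examples, Section 4 treats differential passivity, and Section 5 concludes.

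*Notation:* All maps are smooth, $h_x$ is the Jacobian of $h$, and $\operatorname{im}g$ is the column space of $g$. For tangent vectors, $\langle\cdot,\cdot\rangle$, $|\cdot|$, orthogonality and the adjoint $*$ refer to a Riemannian metric $M(x)$ on $\mathbb R^n$. Its Levi-Civita connection is $\nabla$. For constant $M$, $\nabla_\eta f=f_x\eta$.

## 2 Krasovskii formulation

### 2.1 Motivation

Consider a complete RLC circuit with constant inductances and capacitances, strongly convex resistor potentials and a constant input matrix $B$. Its drift contracts in the energy metric $M$, and a PI controller on $y=B^\top Mx$ needs no knowledge of the resistors [3]. The level sets of $y$ are flat and orthogonal to the inputs. The next example keeps orthogonality and gives up flatness.

**Proposition 2.1.** *Let $\dot x=p-x+xu$ and $y=x^\top x$ on $\mathbb R^2$, where $p$ is an unknown constant. No choice of an equilibrium with $y=1$ depends continuously on $p\in\mathbb R^2$.*

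*Proof.* For $p\ne0$ the equilibria on the circle are $\pm p/|p|$. A continuous choice has a fixed sign on the connected set $\{p\neq0\}$, so it has no limit at $p=0$. ∎

This system satisfies (A1) and (A3). We will show that any curvature of a level set causes the same failure, and that curvature and lack of orthogonality are the only obstructions.

### 2.2 A general nonlinear system

Consider
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{1}$$
with $x\in\mathbb R^n$, $u,y\in\mathbb R^m$ and $1\le m<n$. The designer knows $g$, $h$ and $M$.

We say that $f$ has *rate* $\mu>0$ if $\langle\nabla_\eta f,\eta\rangle\le-\mu|\eta|^2$ at every point and for every $\eta$. For constant $M$ this reads $Mf_x+f_x^\top M\preceq-2\mu M$. For $\lambda\ge0$, let $\mathcal F_\lambda$ be the set of drifts that have some rate $\mu>\lambda$. This set is convex. It is also stable under perturbations that are supported in a fixed compact set and are small in $C^1$.

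*Assumptions:*

- **B1)** $M$ is complete, and every point is a zero of some drift in $\mathcal F_0$.
- **B2)** $g$ has rank $m$ everywhere, and $h$ is a submersion onto $\mathbb R^m$ with connected level sets $L_r=h^{-1}(r)$.

B1 holds for constant $M$, by taking $f(x)=x_0-x$. It holds for every complete metric of nonpositive curvature, by taking $f=-\operatorname{grad}\frac12d(\cdot,x_0)^2$ and using Hessian comparison.

The two conditions on a level set $L$ that decide the problem are the following.

- **C1)** At each $x\in L$, $\operatorname{im}g(x)$ is the orthogonal complement of $T_xL$.
- **C2)** $L$ is totally geodesic.

Write $g_a$ for the columns of $g$, and define
$$A(x,u)\eta=\sum_a u_a\nabla_\eta g_a,\qquad q_{x,u}(\eta)=\langle\eta,A(x,u)\eta\rangle\quad(\eta\in T_xL).$$
Under C1, $q_{x,u}(\eta)=-\langle \mathrm{II}(\eta,\eta),g(x)u\rangle$, where $\mathrm{II}$ is the second fundamental form of $L$. So, given C1, condition C2 is equivalent to $q\equiv0$ on $L$.

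**Remark 2.2.** (A2) says that along any path $\dot g=gR(t)$ for some matrix $R(t)$. Hence (A2) holds exactly when $\operatorname{im}g$ is constant. Together with (A3), it makes the components of the level sets of the potential of $Mg$ parallel affine subspaces satisfying C1 and C2.

Suppose C1 holds on every level set, and let $\Pi(x)$ be the orthogonal projector onto $\operatorname{im}g(x)$. There are unique smooth matrices $\alpha(x,u)$ and $\beta(x)$, with $\beta$ invertible, such that
$$g\alpha=-\Pi\big(A+A^*(I-\Pi)\big),\qquad g\beta=M^{-1}h_x^\top .$$
Consider the dynamic feedback
$$\dot u=\alpha(x,u)\dot x+\beta(x)\dot v .\tag{2}$$
For constant $M$ and under (A2), $g\alpha\dot x=-\dot gu$, which is the cancellation used in [10]. The term containing $A^*$ is what allows the input directions to turn.

**Theorem 2.3.** *Let B2 hold, and let C1 hold on every level set. Along (1) and (2), the function $V=\frac12|\dot x|^2$ satisfies*
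$$\dot V=\langle\dot x,\nabla_{\dot x}f\rangle+q_{x,u}\big((I-\Pi)\dot x\big)+\dot y^\top\dot v .\tag{3}$$
*If C2 also holds on every level set, the system is passive with ports $\dot v$ and $\dot y$ for every $f\in\mathcal F_0$.*

*Proof.* The covariant acceleration is $\nabla_{\dot x}f+A\dot x+g\dot u$. With $\eta=(I-\Pi)\dot x$,
$$\langle\dot x,A\dot x\rangle=\langle\eta,A\eta\rangle+\langle\Pi\dot x,A\dot x+A^*\eta\rangle=q_{x,u}(\eta)-\langle\dot x,g\alpha\dot x\rangle .$$
Also $\langle\dot x,g\beta\dot v\rangle=\dot y^\top\dot v$. Substituting (2) gives (3). Under C2 the middle term of (3) vanishes. ∎

### 2.3 Control

*Control objective:* Bring (1) to a *steady state* on $L_r$, that is, to a point $x^*\in L_r$ such that $f(x^*)+g(x^*)u^*=0$ for some $u^*$. The controller must be the same for all $f\in\mathcal F_\lambda$.

A *family* will mean drifts $f_p\in\mathcal F_\lambda$ that are jointly smooth in $(p,x)$, with $p$ in a closed finite-dimensional ball.

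**Definition 2.4.** A causal control law is a *universal regulator* for $\mathcal F_\lambda$ and $r$ if, from some fixed initial condition, the following hold for every family.

- **R1)** The plant state $x_p(t)$ exists for all $t\ge0$ and is continuous in $p$ for each $t$.
- **R2)** As $t\to\infty$, $x_p(t)$ converges, uniformly in $p$, to a steady state of $f_p$ on $L_r$.

The law may use $t$, $x$, $\dot x$ and any amount of memory. The next lemma shows that the definition includes the usual notion of global regulation.

**Lemma 2.5.** *Suppose a smooth finite-dimensional controller $\dot\xi=a(x,\dot x,\xi)$, $u=b(x,\xi)$ gives, for every $f\in\mathcal F_\lambda$, a globally asymptotically stable equilibrium with $y=r$. Then it is a universal regulator.*

*Proof.* R1 is continuous dependence on parameters. For R2, fix $p_0$ and $\varepsilon>0$. By Kurzweil's theorem [16], the equilibrium for $p_0$ has a smooth proper Lyapunov function whose derivative is negative at all other points. Choose a sublevel set $\Omega$ of diameter less than $\varepsilon$, and a time $T$ at which the solution for $p_0$ is interior to $\Omega$.

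For $p$ near $p_0$, the vector field still points into $\Omega$ along its boundary, and the solution at time $T$ lies in $\Omega$. After time $T$, the solution and its limit therefore both lie in $\Omega$. Finitely many such neighbourhoods cover the parameter ball. ∎

**Theorem 2.6.** *Let B1 and B2 hold, and fix $\lambda\ge0$. The following are equivalent.*

- *(a) For every $r$ there is a universal regulator for $\mathcal F_\lambda$.*
- *(b) Every $f\in\mathcal F_\lambda$ has exactly one steady state on each level set.*
- *(c) Every level set satisfies C1 and C2.*
- *(d) For every $r$ there is a smooth controller of order $m$, measuring $x$ and $\dot x$, that gives a globally asymptotically stable equilibrium with $y=r$ for every $f\in\mathcal F_0$.*

*If $M$ is constant and $\lambda>0$, they are also equivalent to:*

- *(e) For every $r$ there is a smooth nonlinear PI controller of order $m$, measuring only $x$, that gives such an equilibrium for every $f\in\mathcal F_\lambda$.*

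We construct the two controllers here and prove necessity in Section 2.4.

**Proposition 2.7.** *Assume B1, B2 and (c). Close the loop (1), (2) with*
$$\dot v=-k_d\dot y-k_i(y-r),\qquad k_d\ge0,\quad k_i>0.\tag{4}$$
*Then every $f\in\mathcal F_0$ has exactly one steady state $x^*$ on $L_r$, and $(x^*,u^*)$ is globally asymptotically stable.*

*Proof.* Let $f$ have rate $\mu$, and put
$$V_d(x,u)=\tfrac12|f(x)+g(x)u|^2+\tfrac12k_i|h(x)-r|^2 .$$
By (3), $\dot V_d\le-\mu|\dot x|^2$.

Each level set is closed, connected and totally geodesic. By the Hopf–Rinow theorem, two points $x_1,x$ of one level set are joined inside it by a unit-speed geodesic $\gamma$ of $M$, say of length $\ell$. Along $\gamma$ we have $\frac d{ds}\langle f,\gamma'\rangle\le-\mu$. By C1, $\langle gu,\gamma'\rangle=0$. Hence, for all $u_1$ and $u$,
$$\mu\, d(x_1,x)\le\mu\ell\le|f(x_1)+g(x_1)u_1|+|f(x)+g(x)u| .\tag{5}$$
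In particular, a level set carries at most one steady state.

Next we show that $V_d$ is proper. On a sublevel set of $V_d$, the output stays in a compact set $K$. Since $h$ is open and onto, some compact set $C\subset\mathbb R^n$ meets $L_y$ for every $y\in K$. Apply (5) with $x_1\in C\cap L_{h(x)}$ and $u_1=0$. It bounds the distance from $x$ to $C$, so completeness confines $x$ to a compact set. Then $gu=\dot x-f$ bounds $u$.

By LaSalle's principle, every solution approaches the largest invariant set on which $\dot x=0$. On that set $x$ is constant, and so is $u$, because $g$ is injective. Equations (2) and (4) then give $\beta(x)(y-r)=0$, so $y=r$. Thus a steady state on $L_r$ exists and attracts every solution. It is the only zero of the proper function $V_d$, so it is also stable. ∎

Now let $M$ be constant and assume (c). After an affine change of coordinates, $M=I$ and $0\in L_r$. The level sets are affine subspaces, so $L_r$ is a linear subspace $Z$. Let $N=Z^\perp$, and let $P$ and $Q$ be the orthogonal projectors onto $N$ and $Z$. The error $e=Px$ vanishes exactly when $y=r$.

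A linear PI controller would apply the force $\xi-\kappa e\in N$. Away from $L_r$ this force is in general not available, since $\operatorname{im}g(x)\ne N$. The following lemma supplies a substitute.

**Lemma 2.8.** *There is a smooth map $w:\mathbb R^n\times N\times(0,\infty)\to\mathbb R^n$ such that $w(x,\xi,k)\in\operatorname{im}g(x)$, $w=\xi$ whenever $x\in Z$, and*
$$\langle e,w-\xi\rangle+k|Qw|^2\le0 .\tag{6}$$

*Proof.* At each $(x,\xi,k)$ the requirements on $w$ are convex. By a partition of unity, it suffices to construct $w$ near each point $(x_0,\xi_0,k_0)$.

*Case $x_0\in Z$.* Take $w=\Pi(x)(\xi-\kappa e)$ with a constant $\kappa>0$. Since $\Pi=P$ on $Z$, we have $w=\xi$ there. On a compact neighbourhood of the point, $\|\Pi(x)-P\|\le C|e|$. Thus $w=\xi-\kappa e+\rho$, where $|\rho|\le C_1|e|$ whenever $\kappa|e|\le1$, and $C_1$ does not depend on $\kappa$. As $Qw=Q\rho$, the left side of (6) is at most
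$$(-\kappa+C_1+kC_1^2)|e|^2 .$$
Choose $\kappa$ large, and then shrink the neighbourhood so that $\kappa|e|\le1$.

*Case $x_0\notin Z$.* The level set through $x_0$ is $x_0+Z_0$, where $Z_0=(\operatorname{im}g(x_0))^\perp$. It does not meet $Z$, so $x_0\notin Z+Z_0$. Let $b\ne0$ be the orthogonal projection of $x_0$ onto
$$(Z+Z_0)^\perp=N\cap\operatorname{im}g(x_0).$$
Take $w=-\kappa\Pi(x)b$. At the given point $Qw=0$, and the left side of (6) equals $-\kappa|b|^2-\langle Px_0,\xi_0\rangle$. This is negative for large $\kappa$. It remains negative on a neighbourhood, which we choose so that $x\notin Z$ throughout. ∎

The vector $b$ is the common perpendicular of two level sets. It is the direction in which the controller can push without knowing where on $L_r$ the steady state lies.

**Proposition 2.9.** *Assume B2 and (c), with $M$ constant. Define $u$ and $\xi\in N$ by*
$$g(x)u=w(x,\xi,k),\qquad\dot\xi=-e .\tag{7}$$

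- *(i) If $\lambda>0$ and $k\ge1/(2\lambda)$ is constant, then for every $f\in\mathcal F_\lambda$ the closed loop has a globally asymptotically stable equilibrium with $y=r$.*
- *(ii) If instead $\dot k=|Qw|^2$ and $k(0)>0$, then for every $f\in\mathcal F_0$ all solutions are bounded and $x$ converges to the steady state on $L_r$.*

*Proof.* Let $f$ have rate $\mu$. Let $x^*\in Z$ be the steady state given by Proposition 2.7, and put $w^*=-f(x^*)\in N$. For $U=\frac12|x-x^*|^2+\frac12|\xi-w^*|^2$,
$$\begin{aligned}
\dot U&=\langle x-x^*,f(x)-f(x^*)\rangle+\langle x-x^*,w-w^*\rangle-\langle\xi-w^*,e\rangle\\
&\le-\mu|x-x^*|^2+\langle e,w-\xi\rangle+\langle x-x^*,Qw\rangle\\
&\le-\tfrac\mu2|x-x^*|^2+\big(\tfrac1{2\mu}-k\big)|Qw|^2 .
\end{aligned}$$
The last step uses (6) and Young's inequality.

In case (i) we may take $\mu>\lambda$, so the last term is nonpositive. In case (ii), adding $\frac12(k-\frac1{2\mu})^2$ to $U$ cancels it, and $k(t)\ge k(0)$. In both cases solutions are bounded. On an invariant set where $x\equiv x^*$ we have $\xi=w=w^*$. LaSalle's principle gives convergence, and in case (i) the function $U$ also gives stability. ∎

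### 2.4 Necessity of the conditions

Assume B1 and fix a level set $L$. In this subsection we use only that $L$ is a connected embedded submanifold of codimension $m$ along which $g$ has rank $m$.

Near $x_0\in L$, choose coordinates $\vartheta=(z,z')$ centred at $x_0$ in which $L=\{z'=0\}$. Choose a smooth full-rank left annihilator $g^\perp$ of $g$. Also choose a compactly supported $n\times(n-m)$ matrix field $W$ with $g^\perp W=I$ near $x_0$. The steady states of $f$ near $x_0$ are the zeros of
$$\Phi_f(z)=(g^\perp f)(z,0)\in\mathbb R^{n-m}.$$
Call a steady state *regular* if $D\Phi_f$ is invertible there, and *singular* otherwise. If $f(x_0)+g(x_0)u=0$, then differentiating $\Phi_f=g^\perp(f+gu)$ gives
$$D\Phi_f(0)\eta=g^\perp\big(\nabla_\eta f+A(x_0,u)\eta\big),\qquad\eta\in T_{x_0}L.\tag{8}$$
So regularity depends only on the value and first derivative of $f$ at $x_0$.

**Lemma 2.10.** *Let $w$ be a vector at $x_0$, and let $B$ be a linear map with $\langle B\eta,\eta\rangle\le-a|\eta|^2$ for some $a>0$. There are $c>0$ and $f\in\mathcal F_\lambda$ with $f(x_0)=cw$ and $\nabla f(x_0)=cB$.*

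*Proof.* By B1 there is a drift $\bar f$ of rate $\mu$ with $\bar f(x_0)=0$. Put $B_0=\nabla\bar f(x_0)$. Choose a compactly supported field $Y$ with $Y(x_0)=w$ and $\nabla Y(x_0)=0$. Fix $\varepsilon>0$ such that $\varepsilon a\le\mu$ and $\varepsilon\sup\|\nabla Y\|\le\mu/2$.

For $\delta>0$, take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|s\chi'(s)|\le\delta$. Such a function exists because $\int_0^\delta ds/s=\infty$. Using the Euclidean norm $\|\cdot\|$, set
$$f_1=\bar f+\chi(\|x-x_0\|)\,(\varepsilon B-B_0)(x-x_0).$$
On the $\delta$-ball, $\nabla f_1=(1-\chi)B_0+\chi\varepsilon B+O(\delta)$. For small $\delta$, therefore, $f_1$ has rate $\varepsilon a/2$ on that ball, and $\|\nabla Y\|\le a/4$ there.

It follows that $f_1+\varepsilon Y$ has rate $\varepsilon a/4$ on the ball and rate $\mu/2$ outside it. Its value at $x_0$ is $\varepsilon w$ and its derivative is $\varepsilon B$. A large multiple of it lies in $\mathcal F_\lambda$. ∎

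**Lemma 2.11.** *Suppose that $x_0\in L$ is not a singular steady state of any $f\in\mathcal F_\lambda$. Then*
$$\langle\eta,g(x_0)u\rangle=0\quad\text{and}\quad q_{x_0,u}(\eta)=0\qquad\text{for all }\eta\in T_{x_0}L,\ u\in\mathbb R^m.$$
*If this holds at every point of $L$, then $L$ satisfies C1 and C2.*

*Proof.* Fix a unit vector $\eta\in T_{x_0}L$. For $u,u'\in\mathbb R^m$, put $b=A(x_0,u)\eta+g(x_0)u'$ and $a=\langle\eta,b\rangle$. Suppose $a>0$. The vector $a\eta-b$ is orthogonal to $\eta$, so some skew-adjoint map $K$ sends $\eta$ to it. Then $B=-aI+K$ satisfies $B\eta=-b$.

Apply Lemma 2.10 to this $B$ and to $w=-g(x_0)u$. The resulting drift has the steady state $x_0$, with input $cu$. By (8),
$$D\Phi_f(0)\eta=-c\,g^\perp g u'=0,$$
contrary to the hypothesis. Hence $a\le0$ for all $(u,u')$. Since $a$ is linear in $(u,u')$, it vanishes identically.

The last assertion follows from $\operatorname{rank}g=m$ and the relation between $q$ and $\mathrm{II}$. ∎

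**Lemma 2.12.** *Let $x_0$ be a singular steady state of $f\in\mathcal F_\lambda$.*

- *(i) There are compactly supported fields $\varphi$ and $Y$, with $\varphi(x_0)=0$ and $\nabla\varphi(x_0)=0$, and a neighbourhood $O$ of $x_0$ in $L$, with the following property. For small $\varepsilon\ge0$ the drift $f+\varphi+\varepsilon Y$ lies in $\mathcal F_\lambda$, and for $\varepsilon>0$ it has no steady state in $O$.*
- *(ii) Some drift in $\mathcal F_\lambda$ has two steady states on $L$.*

*Proof.* Norms in this proof are Euclidean norms in the chart. Let $\chi$ be a bump function that equals $1$ near $0$ and is supported in the open unit ball.

(i) Choose a unit vector $\nu$ with $\nu^\top D\Phi_f(0)=0$. Then $|\nu^\top\Phi_f(z)|\le C|z|^2$ near $0$. Put
$$Y=W\nu,\qquad\varphi=C\chi(\vartheta/\delta)|\vartheta|^2\,Y .$$
The $C^1$ norm of $\varphi$ is $O(\delta)$, so $f+\varphi\in\mathcal F_\lambda$ for small $\delta$. On a neighbourhood of $0$ that does not depend on $\varepsilon$,
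$$\nu^\top\Phi_{f+\varphi+\varepsilon Y}(z)=\nu^\top\Phi_f(z)+C|z|^2+\varepsilon\ge\varepsilon .$$

(ii) Choose a unit vector $\eta\in\ker D\Phi_f(0)$, so that $\Phi_f(\delta\eta)=O(\delta^2)$. Subtract from $f$ the field
$$\chi\big(\vartheta/\delta-(\eta,0)\big)\,W\Phi_f(\delta\eta).$$
It vanishes at $x_0$ and has $C^1$ norm $O(\delta)$. The new drift has steady states at $z=0$ and $z=\delta\eta$. ∎

A singular steady state alone does not defeat a controller, which might settle on some other branch. The next proof shows that no such escape is possible.

**Proposition 2.13.** *If a universal regulator for $\mathcal F_\lambda$ exists for the level set $L$, then $L$ satisfies C1 and C2.*

*Proof.* Let $\sigma(f)\in L$ be the steady state that the regulator reaches with drift $f$. By R1 and R2, $\sigma$ is continuous along every family. Call $x_0\in L$ *pinned* if, for every $f\in\mathcal F_\lambda$ that has $x_0$ as a steady state, $x_0$ is regular and $\sigma(f)=x_0$. By Lemma 2.11, it suffices to show that every point of $L$ is pinned.

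*Step 1: continuation.* Let $f_s$, $s\in[0,1]$, be a family with a common steady state $x_0$ that is regular for $s<1$. We claim that $\sigma(f_0)=x_0$ implies $\sigma(f_1)=x_0$.

The set $\{s:\sigma(f_s)=x_0\}$ is closed. Near any $s<1$, the implicit function theorem makes $x_0$ the only steady state in a fixed neighbourhood. By continuity of $\sigma$, the set is therefore open in $[0,1)$. So it is all of $[0,1]$.

*Step 2: if $\sigma(f_0)=x_0$ and $x_0$ is regular for $f_0$, then $x_0$ is pinned.* Let $f\in\mathcal F_\lambda$ have $x_0$ as a steady state. So does every drift on the segment from $f_0$ to $f$.

Suppose $x_0$ is singular somewhere on this segment, and let $f_1$ be the first drift at which this happens. Take $\varphi$, $Y$ and $O$ from Lemma 2.12(i) for $f_1$. The family
$$(1-s)f_0+s(f_1+\varphi)$$
lies in $\mathcal F_\lambda$ by convexity. At $x_0$ it has the same values and first derivatives as the segment from $f_0$ to $f_1$. Step 1 gives $\sigma(f_1+\varphi)=x_0$. But $\sigma(f_1+\varphi+\varepsilon Y)\notin O$ for all small $\varepsilon>0$, which contradicts continuity.

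So $x_0$ is regular along the whole segment, and Step 1 gives $\sigma(f)=x_0$.

*Step 3: some point is pinned.* Take any $f\in\mathcal F_\lambda$, and use the chart and the matrix $W$ at $\sigma(f)$. For small $p\in\mathbb R^{n-m}$, the point $\sigma(f+Wp)$ lies near $\sigma(f)$, where $\Phi_{f+Wp}=\Phi_f+p$. By Sard's theorem we may choose $p$ so that $-p$ is a regular value of $\Phi_f$. Then $\sigma(f+Wp)$ is a regular steady state, and it is pinned by Step 2.

*Step 4: the pinned set is open and closed.* Fix $\bar x\in L$. By B1 and scaling, some $\bar f\in\mathcal F_\lambda$ vanishes at $\bar x$. Let $\chi$ be a compactly supported function equal to $1$ near $\bar x$. For $p\in L$ near $\bar x$, define
$$f_p(x)=\bar f(x)-\chi(x)\bar f(p).$$
This is a family in $\mathcal F_\lambda$ with $f_p(p)=0$ and $f_{\bar x}=\bar f$.

Suppose $\bar x$ is pinned. For $p$ near $\bar x$, the implicit function theorem gives exactly one steady state of $f_p$ in a fixed neighbourhood of $\bar x$, and it is regular. This steady state is $p$. By continuity it is also $\sigma(f_p)$. So $p$ is pinned by Step 2.

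Suppose instead that $\bar x$ is a limit of pinned points $p_j$. Then
$$\sigma(\bar f)=\lim\sigma(f_{p_j})=\lim p_j=\bar x .$$
By Lemma 2.11 at the points $p_j$ and continuity, $\operatorname{im}g(\bar x)$ is orthogonal to $T_{\bar x}L$. If $D\Phi_{\bar f}(0)\eta=0$, then (8) with $u=0$ gives $\nabla_\eta\bar f\in\operatorname{im}g(\bar x)$. Hence $\langle\nabla_\eta\bar f,\eta\rangle=0$, and so $\eta=0$. Thus $\bar x$ is regular for $\bar f$, and it is pinned by Step 2.

Since $L$ is connected, every point is pinned. ∎

*Proof of Theorem 2.6.* Proposition 2.7 shows that (c) implies (b) and (d). Proposition 2.9(i) shows that (c) implies (e) in the stated case. By Lemma 2.5, each of (d) and (e) implies (a). By Proposition 2.13, (a) implies (c). Finally, (b) excludes singular steady states by Lemma 2.12(ii), so it implies (c) by Lemma 2.11. ∎

### 2.5 Curved level sets

When only C2 fails, identity (3) shows how much load the system can carry.

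**Proposition 2.14.** *Let $M$ be constant and $h(x^*)=r$. Suppose that near $x^*$ the matrices $g$ and $h_x$ have rank $m$ and C1 holds on the level sets. Fix $u^*$ and $\lambda\ge0$, and consider the inequality*
$$q_{x^*,u^*}(\eta)\le\lambda|\eta|^2\qquad\text{for all }\eta\in T_{x^*}L_r .\tag{9}$$

- *(i) If (9) holds, the controller (2), (4) makes $(x^*,u^*)$ locally asymptotically stable for every $f\in\mathcal F_\lambda$ with $f(x^*)+g(x^*)u^*=0$.*
- *(ii) If (9) fails, one such drift has arbitrarily small perturbations in $\mathcal F_\lambda$ with no steady state on $L_r$ in a fixed neighbourhood of $x^*$. No controller can then hold that operating point robustly.*

*Proof.* (i) The rate of $f$ exceeds $\lambda$, so (3) gives $\dot V_d\le-c|\dot x|^2$ near $(x^*,u^*)$ for some $c>0$. For nonzero $\eta\in T_{x^*}L_r$ we have $\langle\eta,\nabla_\eta f+A\eta\rangle<0$. By C1 and (8), $x^*$ is regular. Hence $(x^*,u^*)$ is an isolated zero of $V_d$, and the LaSalle argument of Proposition 2.7 applies locally.

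(ii) Choose a unit vector $\eta$ with $a=q_{x^*,u^*}(\eta)>\lambda$. Construct $B=-aI+K$ as in Lemma 2.11, with $u=u^*$ and $u'=0$. The affine drift $f(x)=-g(x^*)u^*+B(x-x^*)$ has rate $a$, and $x^*$ is singular for it. The drift $f+\varphi$ of Lemma 2.12(i) has the stated property. ∎

**Remark 2.15.** Note the following.

1. C1 says that $Mg\beta=h_x^\top$. So (A3) is necessary up to a change of inputs. Moreover, $M$ and $g$ determine the level sets of the only output that can be regulated at all set points.
2. Proposition 2.13 does not exclude laws that depend discontinuously on the drift, that converge non-uniformly, or that drive $y$ to $r$ without bringing the state to rest.

## 3 Illustrative examples: a wheeled vehicle and a building with one fan

*Vehicle.* Let $x=(p_1,p_2,\theta)\in\mathbb R^3$ and $M=I$, and consider
$$\dot p_1=f_1(x)+u_1\cos\theta,\qquad\dot p_2=f_2(x)+u_1\sin\theta,\qquad\dot\theta=f_3(x)+u_2 .\tag{10}$$
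The unknown contracting drift may couple all three coordinates. Both (A2) and (A3) fail, and the bracket $[g_2,g_1]=(-\sin\theta,\cos\theta,0)$ is not in $\operatorname{im}g$.

Take as output the along-track position and the heading,
$$h(x)=(p_1\cos\theta+p_2\sin\theta,\ \theta).$$
Its level sets are lines in the direction $(-\sin\theta,\cos\theta,0)$, so B2, C1 and C2 hold. Here the PI controller is polynomial. We give it for $r=0$; the other set points follow by a rigid motion.

**Proposition 3.1.** *Let $\lambda>0$. For every $f\in\mathcal F_\lambda$, the controller*
$$\dot\xi_1=-p_1,\qquad\dot\xi_2=-\theta,\qquad u_1=\xi_1,\qquad u_2=\xi_2-\Big(\frac{\xi_1^2}{2\lambda}+\frac{p_1^2+\xi_1^2}4\Big)\theta$$
*gives (10) a globally asymptotically stable equilibrium with $p_1=\theta=0$.*

*Proof.* We have $e=(p_1,0,\theta)$, $\xi=(\xi_1,0,\xi_2)$ and $w=(\xi_1\cos\theta,\xi_1\sin\theta,u_2)$. Thus $w=\xi$ when $e=0$. With $k=1/(2\lambda)$, the left side of (6) is
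$$p_1\xi_1(\cos\theta-1)-\frac{p_1^2+\xi_1^2}4\theta^2+\frac{\xi_1^2}{2\lambda}(\sin^2\theta-\theta^2).$$
This is nonpositive, because $0\le1-\cos\theta\le\theta^2/2$ and $\sin^2\theta\le\theta^2$. The proof of Proposition 2.9(i) applies. ∎

*Building.* Take the two-zone thermal model of [10], and let one fan impose the same mass flow $u$ on both zones. With $M=\operatorname{diag}(C_1,\dots,C_4)$,
$$Mg=c_p(T_s-T_1,\ T_s-T_2,\ 0,\ 0)^\top=h_T^\top,\qquad h=-\tfrac{c_p}2\big[(T_1-T_s)^2+(T_2-T_s)^2\big].$$
Assumption (A2) fails. For $r<0$ the level sets are connected cylinders satisfying C1, and
$$q_{T,u}(\eta)=-c_pu\,(\eta_1^2+\eta_2^2).$$
By Proposition 2.13, no universal regulator exists for any $r<0$. However, (9) holds with $\lambda=0$ whenever $u^*\ge0$. So the controller (2), (4) locally stabilizes every such operating point with nonnegative flow, whatever the positive resistances and the ambient temperature are.

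## 4 Relations to differential and incremental passivity

Let $M$ be constant and let (c) hold. Replace $(\dot x,\dot u,\dot v)$ by $(\delta x,\delta u,\delta v)$ in the proof of Theorem 2.3. For $f\in\mathcal F_0$, the variational system closed by $\delta u=\alpha\,\delta x+\beta\,\delta v$ then satisfies
$$\tfrac d{dt}\tfrac12|\delta x|^2\le\delta v^\top\delta y .$$
This is the kind of variational passivity derived in [10]. We now determine when an actual feedback can achieve differential passivity.

A *proper dynamic feedback* is a smooth system $\dot\xi=a(x,\xi,v)$, $u=b(x,\xi,v)$ with $v\in\mathbb R^m$. Write $X=(x,\xi)$. The closed loop is *differentially passive* [17, 18] with output $\bar y=\bar h(x)$ if there is a smooth $\mathcal M(X)\succ0$ such that
$$\tfrac d{dt}\tfrac12\,\delta X^\top\mathcal M\,\delta X\le\delta v^\top\delta\bar y\tag{11}$$
for all $X$, $v$, $\delta X$ and $\delta v$. It is known that (11) forces the input fields to be Killing fields [17], and that for a constant storage matrix it forces them to be constant [12].

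**Proposition 4.1.** *Let $M$ be constant, and assume B2 and (c). The following are equivalent.*

- *(i) $\operatorname{im}g$ is constant, that is, (A2) holds.*
- *(ii) $\operatorname{im}g$ is involutive.*
- *(iii) For some drift, and some submersion $\bar h$ with the same level sets as $h$, a proper dynamic feedback makes the system differentially passive.*

*If they hold, one static change of inputs gives differential and incremental passivity for all $f\in\mathcal F_0$.*

*Proof.* (i)⇒(iii). Write $g(x)=BR(x)$ with $B$ constant and $R(x)$ invertible. Take $u=R(x)^{-1}v$ and $\bar h(x)=B^\top Mx$. The system becomes $\dot x=f(x)+Bv$. For $f\in\mathcal F_0$, it has differential storage $\frac12|\delta x|^2$ and incremental storage $\frac12|x-x'|^2$.

(iii)⇒(ii). Let $\dot X=F(X,v)$ be the closed loop. The terms of (11) that are linear in $\delta v$ must cancel. So $G_a=\partial F/\partial v_a$ is the $\mathcal M$-gradient of $\bar h_a$. In particular it does not depend on $v$, and $F$ is affine in $v$. With $\delta v=0$, the terms linear in $v$ must vanish, so each $G_a$ is a Killing field.

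A Killing gradient field is parallel. Hence the $G_a$ commute, and their Gram matrix $D$ is constant. It is invertible because $\bar h$ is a submersion.

The $x$-component $Y_a$ of $G_a$ lies in $\operatorname{im}g(x)$, and $\bar h_xY_a$ is the $a$-th column of $D$. By C1, $\bar h_x$ is injective on $\operatorname{im}g(x)$. So the $Y_a$ depend only on $x$ and form a basis of $\operatorname{im}g$. They commute, being projections of commuting fields.

(ii)⇒(i). Take $M=I$ and put the origin at an arbitrary point. Let $Z$ be the level set through the origin and $N=Z^\perp$. For $x$ near $0$, the level set through $x$ is parallel to the graph of a linear map $E(x):Z\to N$, and $E=0$ on $Z$. For $z\in Z$, define $S(z):N\to N$ by $S(z)\nu=(dE_0(\nu))z$.

For small $b\in N$ and every $z\in Z$, we have $h(z+b+E(b)z)=h(b)$. Differentiating at $b=0$ gives
$$h_x(z)\big(I+S(z)\big)=h_x(0)\quad\text{on }N.$$
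So $I+S(z)$ is injective for every $z$. Since $S$ is linear in $z$, no $S(z)$ has a nonzero real eigenvalue.

The fields $\nu-E(x)^\top\nu$, with $\nu\in N$, span $\operatorname{im}g$ near $0$. At the origin, the bracket of two of them is
$$dE_0(\nu')^\top\nu-dE_0(\nu)^\top\nu'\in Z .$$
Involutivity places this vector in $N$, so it vanishes. That says $S(z)$ is symmetric, and hence $S(z)=0$. As $E$ also vanishes on $Z$, we get $dE_0=0$. The origin was arbitrary, so $\operatorname{im}g$ is constant. ∎

**Remark 4.2.** Let $M$ be constant and let B2 hold.

1. A line field is always involutive. So for $m=1$, (A2) is necessary for universal regulation at all set points.
2. For every $2\le m<n$, (A2) is not necessary. Append to (10) $m-2$ coordinates that each have their own input and output, and $n-m-1$ coordinates that have neither. These systems are passivated by (2) and globally regulated by (7). Yet no proper dynamic feedback makes them differentially passive with the regulated output.
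3. Listing all admissible outputs amounts to fibring $\mathbb R^n$ by affine subspaces. Fibrations with pairwise skew fibres are studied in [19].

## 5 Conclusion

Under Assumptions B1 and B2, a contracting system can be regulated to every set point without a model of its drift, in the sense of Definition 2.4, exactly when the output level sets are totally geodesic and orthogonal to the inputs. Krasovskii's method attains this limit, so no other continuous and uniformly convergent design covers more systems. For a constant metric, a nonlinear PI controller attains it without velocity measurements. The class is then strictly larger than its differentially passivatable part, which is the part described by (A2).

We have not treated input constraints, non-square systems, or global regulation when $g$ loses rank. Whether the velocity measurement can be removed for every state dependent metric also remains open.
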